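\documentclass[envcountsame]{llncs}

\usepackage{amsmath,amssymb,mathrsfs,xspace}

\newcommand{\DLR}{\ensuremath{\mathcal{DLR}}\xspace}
\newcommand{\DLRp}{\ensuremath{\mathcal{DLR}^{+}}\xspace}
\newcommand{\DLRpm}{\ensuremath{\mathcal{DLR}^{\pm}}\xspace}
\newcommand{\DLRof}[1]{\ensuremath{\mathcal{DLR}^{+}[#1]}}
\newcommand{\ALCQI}{\ensuremath{\mathcal{ALCQI}}\xspace}
\newcommand{\ExpTime}{\textup{\textsc{ExpTime}}\xspace}
\newcommand{\NExpTime}{\textup{\textsc{NExpTime}}\xspace}
\newcommand{\NTwoExpTime}{\textup{\textsc{N2ExpTime}}\xspace}
\newcommand{\KB}{\mathcal{KB}}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Umc}{\mathcal{U}}
\newcommand{\Ninf}{\mathbb{N}_\infty}
\newcommand{\gobj}{{\circledcirc}}
\newcommand{\lobj}{{\odot}}
\newcommand{\nm}[1]{\mathit{#1}}
\newcommand{\at}[1]{\mathsf{#1}}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\key}{key}
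\DeclareMathOperator{\cnt}{cnt}

\allowdisplaybreaks

\title{The Decidable Projection Signatures\\ of the Description Logic $\mathcal{DLR}^{+}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We classify the families of attribute sets over which the $n$-ary description logic \DLRp is decidable. Satisfiability, in unrestricted models, of the knowledge bases over a given projection signature is decidable if and only if the signature contains no \emph{conveyor}, a pattern that can be detected in polynomial time. The conveyor-free signatures properly include the multitrees of Artale, Franconi, Pe\~naloza and Sportelli, and some of them accommodate overlapping keys. Decidability holds with arbitrary number restrictions, objectification, ABoxes, nominals and cardinality axioms. A single conveyor gives undecidability, also over finite databases. We further show that every signature which is not a multitree is \NExpTime-hard, and that a conveyor-free signature with five attributes is \NTwoExpTime-hard.
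\end{abstract}

\section{Introduction}

We determine which combinations of projections can be used freely in the description logic \DLRp without losing decidability. Artale, Franconi, Pe\~naloza and Sportelli~\cite{AFPS17} designed \DLRp, on top of the $n$-ary logic \DLR~\cite{CDL08}, as a language for database constraints and conceptual data models. Its central constructor projects a relation onto a set of attributes and counts the tuples with a given projection. For example, over a relation $\mathtt{Lecture(room,slot,teacher)}$, the axioms
\begin{align*}
\pi[\mathtt{room,slot}]\mathtt{Lecture}&\sqsubseteq\pi^{\leq1}[\mathtt{room,slot}]\mathtt{Lecture}\\
\pi[\mathtt{slot,teacher}]\mathtt{Lecture}&\sqsubseteq\pi^{\leq1}[\mathtt{slot,teacher}]\mathtt{Lecture}
\end{align*}
say that neither a room nor a teacher is booked twice in the same slot.

The attribute sets used by a knowledge base form its \emph{projection signature}. The full logic is undecidable. The \ExpTime-complete fragment \DLRpm of~\cite{AFPS17} requires the projection signature to be a \emph{multitree}, so that two projections of a relation are nested or disjoint, and it also restricts where numbers greater than one may occur. The two keys above already fall outside this fragment. Overlapping keys are routine in conceptual modelling~\cite{HM08}, and the multitree condition is the reason why \DLRpm covers only some ORM schemas~\cite[Sect.~4]{AFPS17}. This raises the question of how much overlap a decidable logic can afford.

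Write $\DLRof{\Hs}$ for the set of knowledge bases that use only attribute sets from the family $\Hs$. We isolate a pattern in $\Hs$, called a \emph{conveyor} and detectable in polynomial time, and prove the following.
\begin{itemize}
\item If $\Hs$ contains a conveyor, satisfiability in $\DLRof{\Hs}$ is undecidable, both in unrestricted models and over finite databases (Theorem~\ref{th:undec}).
\item If $\Hs$ contains no conveyor, satisfiability in unrestricted models is decidable (Theorem~\ref{th:dec}). One algorithm works for all such $\Hs$. It needs no restriction on numbers, and it also handles nominals and cardinality axioms. Our proof gives no explicit bound on its running time.
\item If $\Hs$ is not a multitree, satisfiability in $\DLRof{\Hs}$ is \NExpTime-hard. For one conveyor-free $\Hs$ with five attributes it is \NTwoExpTime-hard (Theorems~\ref{th:nexp} and~\ref{th:n2exp}).
\end{itemize}
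The first two items settle decidability for every projection signature. In the example, reasoning with arbitrary axioms over $\mathtt{Lecture}$ and its two projections is decidable, and it becomes undecidable once the projection onto $\mathtt{room,teacher}$ is allowed as well. The third item shows that the method of~\cite{AFPS17}, a polynomial translation into \ALCQI, cannot reach all the decidable cases.

The undecidability of inclusion and functional dependencies is due to Mitchell \cite{Mit83} and to Chandra and Vardi~\cite{CV85}. Gr\"adel~\cite{Gra99} proved that the guarded fragment with functionality is undecidable. Earlier positive results impose sufficient conditions. Besides multitrees, examples are acyclic functional dependencies with typed inclusions~\cite{CK84}, non-conflicting keys~\cite{CGL12}, and the identification constraints and non-unary functional dependencies of~\cite{CDL01}. Sound inference rules for cardinality constraints on arbitrary projections have been given recently in~\cite{Chen26}. We are not aware of an earlier condition on projections that is both necessary and sufficient.

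\section{The Description Logic \DLRp}
\label{sec:logic}

We recall the logic from~\cite{AFPS17}. Let $\Umc$ be a finite set of at least two \emph{attributes}. We assume that renaming axioms have been eliminated by choosing canonical representatives, as is done there. Each relation name $\nm{RN}$ has a signature $\tau(\nm{RN})\subseteq\Umc$ with at least two elements. Concepts and relations are given by
\begin{align*}
C&\ \to\ \nm{CN}\mid\neg C\mid C_1\sqcap C_2\mid\exists^{\geq q}[u]R\mid\gobj R\mid\lobj\nm{RN}\\
R&\ \to\ \nm{RN}\mid R_1\setminus R_2\mid R_1\sqcap R_2\mid R_1\sqcup R_2\mid\sigma_{u:C}R\mid\pi^{\geq q}[\alpha]R\mid\pi^{\leq q}[\alpha]R,
\end{align*}
where $q\geq1$, $u\in\tau(R)$, $\alpha\subsetneq\tau(R)$ and $|\alpha|\geq2$. A projection has signature $\alpha$, and the other constructors preserve signatures. A \emph{knowledge base} (KB) is a finite set of inclusions $C_1\sqsubseteq C_2$ and $R_1\sqsubseteq R_2$ and of assertions $\nm{CN}(o)$, $\nm{RN}(u_1{:}o_1,\ldots,u_n{:}o_n)$, $o_1=o_2$ and $o_1\neq o_2$. Relations joined by a Boolean operator or by an inclusion have the same signature. We omit the superscript ${\geq}1$, and use $\top$, $\bot$, $\sqcup$, $\equiv$, $\exists^{\leq1}$ and $\exists^{=1}$ as the usual abbreviations.

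An \emph{$\alpha$-tuple} over $\Delta$ is a function $t\colon\alpha\to\Delta$, and $t[\beta]$ is its restriction to $\beta$. An interpretation $\Imc$ has a nonempty domain $\Delta$. It maps individuals to elements, concept names to subsets of $\Delta$, and each $\nm{RN}$ to a set of $\tau(\nm{RN})$-tuples. It also provides injections $\imath$ and $\ell_{\nm{RN}}$ from the set of all $\alpha$-tuples, for all $\alpha\subseteq\Umc$, into $\Delta$. The Boolean operators have their usual meaning, and
\begin{align*}
(\exists^{\geq q}[u]R)^\Imc&=\{x\mid t[u]=x\text{ for at least $q$ tuples }t\in R^\Imc\},\\
(\sigma_{u:C}R)^\Imc&=\{t\in R^\Imc\mid t[u]\in C^\Imc\},\\
(\pi^{\geq q}[\alpha]R)^\Imc&=\{s\mid t[\alpha]=s\text{ for at least $q$ tuples }t\in R^\Imc\},\\
(\pi^{\leq q}[\alpha]R)^\Imc&=(\pi[\alpha]R)^\Imc\setminus(\pi^{\geq q+1}[\alpha]R)^\Imc,\\
(\gobj R)^\Imc&=\imath(R^\Imc),\qquad(\lobj\nm{RN})^\Imc=\ell_{\nm{RN}}(\nm{RN}^\Imc).
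\end{align*}
A KB is \emph{satisfiable} if it has a model. The injection $\imath$ forces $\Delta$ to be infinite, so we call a model a \emph{finite database} if all concept and relation names have finite extensions.

A \emph{projection signature} is a family $\Hs$ of nonempty subsets of $\Umc$ that contains all singletons. A KB belongs to $\DLRof{\Hs}$ if the signature of every relation occurring in it is a member of $\Hs$. The least such $\Hs$ is the projection signature of the KB.

Our positive result holds for a richer language. An \emph{extended} KB may also contain \emph{nominals} $\{o\}$ as concepts, and \emph{cardinality axioms} $|E|\geq q$ and $|E|\leq q$, where $E$ is a concept or a relation and $q\geq0$. Every axiom can then be written as a cardinality axiom. For instance, $R_1\sqsubseteq R_2$ becomes $|R_1\setminus R_2|\leq0$, and a relation assertion becomes $|\sigma_{u_1:\{o_1\}}\cdots\sigma_{u_n:\{o_n\}}\nm{RN}|\geq1$. Hence axioms can be negated, and entailment reduces to unsatisfiability without new projections.

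\begin{lemma}\label{lem:fo}
The unsatisfiable extended KBs are recursively enumerable, and every satisfiable extended KB has a countably infinite model.
\end{lemma}
\begin{proof}
The semantics translates a KB into a first-order sentence, in which $\imath$ and each $\ell_{\nm{RN}}$ are represented by one function symbol for each $\alpha\subseteq\Umc$. Apply the completeness and L\"owenheim--Skolem theorems.\qed
\end{proof}

\section{The Conveyor-Free Fragment of \DLRp}
\label{sec:fragment}

We regard $\Hs$ as an undirected graph in which two members are adjacent if one properly contains the other. For a nonempty $Y\subseteq\Umc$, let $\Hs_Y$ be the subgraph induced by the members that contain $Y$. A \emph{region} is a connected component $K$ of some $\Hs_Y$. Its \emph{core} is $\core(K)=\bigcap_{\alpha\in K}\alpha$.

\begin{definition}\label{def:conveyor}
A \emph{conveyor} in $\Hs$ consists of two distinct attributes $a,b$ and a walk $\alpha_0,\ldots,\alpha_n$ in $\Hs$, with $n\geq2$, such that:
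\begin{enumerate}
\item $\alpha_0\cap\{a,b\}=\{a\}$, $\alpha_n\cap\{a,b\}=\{b\}$, and $\alpha_1,\ldots,\alpha_{n-1}$ contain both $a$ and $b$;
\item none of $\alpha_0,\ldots,\alpha_n$ is a subset of $\core(K)$, where $K$ is the component of $\Hs_{\{a,b\}}$ that contains $\alpha_1,\ldots,\alpha_{n-1}$.
\end{enumerate}
\end{definition}

Intuitively, the walk carries tuples from an $a$-value to a $b$-value. The second condition provides, at every station, a spare attribute that keeps these tuples apart. Conveyors can be found in polynomial time, by one reachability test for each choice of $a$, $b$ and $K$. Enlarging $\Hs$ can only enlarge $K$ and shrink its core, so a projection signature contained in a conveyor-free one is conveyor-free. Note also that no $\alpha_i$ is a singleton.

Suppose that $\Hs$ has a greatest member $\gamma$, as it does when a single relation is projected. Then $\Hs_{\{a,b\}}$ is connected, and it suffices to test walks $\alpha,\gamma,\alpha'$. So there is a conveyor iff there are $\alpha,\alpha'\in\Hs$, $a\in\alpha\setminus\alpha'$ and $b\in\alpha'\setminus\alpha$ such that neither $\alpha$ nor $\alpha'$ is a subset of $\core(\Hs_{\{a,b\}})$.

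\begin{example}\label{exa:basic}
We write sets as strings and omit the singletons.
\begin{enumerate}
\item $\{\at{ABC},\at{AB},\at{BC}\}$, the signature of the lecture example, is conveyor-free.
\item $\{\at{ABC},\at{AB},\at{BC},\at{AC}\}$ has the conveyor $\at{AC},\at{ABC},\at{BC}$, with core $\at{AB}$.
\item $\{\at{ABCD},\at{AB},\at{BC},\at{CD}\}$ has the conveyor $\at{AB},\at{ABCD},\at{CD}$, with core $\at{BC}$. This hypergraph is $\beta$-acyclic in the sense of~\cite{Fag83}.
\item $\{\at{ABC},\at{BCD},\at{AB},\at{BC},\at{CD}\}$ is conveyor-free. For the attributes $\at{B},\at{C}$, a walk from $\at{AB}$ to $\at{CD}$ that meets the first condition has to visit the core $\at{BC}$.\qed
\end{enumerate}
\end{example}

The family $\Hs$ is a \emph{multitree} if any two members that are contained in a common member are nested or disjoint. Since $\Hs$ contains the singletons, this is equivalent to the definition in~\cite{AFPS17}.

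\begin{proposition}\label{prop:examples}
Every multitree is conveyor-free. So is every family that consists of the singletons, a set $\gamma$, and proper subsets of $\gamma$ whose pairwise intersections all coincide.
\end{proposition}
\begin{proof}
Suppose there is a conveyor. In a multitree, each member of $K$ has a least subset in $\Hs_{\{a,b\}}$, and adjacent members have the same one. Hence $\core(K)\in\Hs$. But $\core(K)$ and $\alpha_0$ are incomparable subsets of $\alpha_1$ that share $a$, a contradiction. In the second case, $\alpha_0$ and $\alpha_n$ are two of the given subsets. As $a\notin\alpha_n$, the only given subset containing $a$ is $\alpha_0$. So $K=\{\gamma\}$, and the second condition fails.\qed
\end{proof}

The second case covers any two projections of a relation, and thus the signature of the equijoin axioms in~\cite[Sect.~3]{AFPS17}, which \DLRpm excludes. The encoding of external uniqueness given there produces the triangle of Example~\ref{exa:basic}(2). Our classification allows arbitrary axioms over $\Hs$, so it does not conflict with the decidability of constraints that use such a triangle in a restricted way~\cite{CDL01}.

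\section{Mapping Counter Machines to \DLRp}
\label{sec:undec}

Fix a conveyor in $\Hs$, with the notation of Definition~\ref{def:conveyor}. Let $X=\core(K)$, and fix a walk $\beta_0,\ldots,\beta_m$ in $K$ that starts at $\beta_0=\alpha_1$ and visits every member of $K$.

A \emph{two-counter machine} has an initial state $s_0$, an accepting state and a rejecting state, the last two being halting. Every other state has one instruction. The instruction $\mathrm{inc}(j,s')$ increments counter $j\in\{1,2\}$ and moves to $s'$. The instruction $\mathrm{test}(j,s',s'')$ moves to $s'$ if counter $j$ is zero, and otherwise decrements it and moves to $s''$. Both counters start at zero. Since these machines simulate Turing machines~\cite{Min67}, no decidable set contains all accepting machines and no rejecting one.

We place configurations alternately on $a$-values and on $b$-values. Put $a_0=a$ and $a_1=b$. For $d\in\{0,1\}$ and $j\in\{1,2\}$, take relation names $F^d_{j,i}$ of signature $\alpha_i$ ($0\leq i\leq n$) and $G^d_l$ of signature $\beta_l$ ($0\leq l\leq m$). We abbreviate
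\[
\nm{Out}^0_j=F^0_{j,0},\quad\nm{In}^1_j=F^0_{j,n},\quad\nm{Out}^1_j=F^1_{j,n},\quad\nm{In}^0_j=F^1_{j,0},\quad G^d=G^d_m.
\]
The numbers of tuples with $a_d$-value $x$ in $\nm{In}^d_j$ and in $\nm{Out}^d_j$ represent counter $j$ before and after the step taken at $x$. For each $i<n$, let $R$ be the one of $F^d_{j,i}$, $F^d_{j,i+1}$ with the smaller signature, and $R'$ the other. The KB contains, for all $d$, $j$, $i<n$ and $l<m$:
\begin{gather}
R\equiv\pi[\tau(R)]R',\qquad R\sqsubseteq\pi^{\leq1}[\tau(R)]R',\label{ax:bij}\\
F^d_{j,1}\sqsubseteq G^d_0,\qquad
\begin{cases}
\pi[\beta_{l+1}]G^d_l\sqsubseteq G^d_{l+1}&\text{if }\beta_{l+1}\subsetneq\beta_l,\\
G^d_l\sqsubseteq\pi[\beta_l]G^d_{l+1}&\text{if }\beta_l\subsetneq\beta_{l+1},
\end{cases}\label{ax:tour}\\
\top\sqsubseteq\exists^{\leq1}[a]G^d\sqcap\exists^{\leq1}[b]G^d.\label{ax:match}
\end{gather}
Writing $P=\nm{Out}^d_j\setminus\nm{In}^d_j$ and $Q=\nm{In}^d_j\setminus\nm{Out}^d_j$, define
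\begin{align*}
\nm{Inc}^d_j&=\exists^{=1}[a_d]P\sqcap\neg\exists[a_d]Q,&\nm{Keep}^d_j&=\neg\exists[a_d]P\sqcap\neg\exists[a_d]Q,\\
\nm{Dec}^d_j&=\neg\exists[a_d]P\sqcap\exists^{=1}[a_d]Q,&\nm{Zero}^d_j&=\neg\exists[a_d]\nm{In}^d_j.
\end{align*}
Concept names $S^d_s$ and $N^d_s$ say that the current and the next state, respectively, is $s$. We add~\eqref{ax:next} for every state, \eqref{ax:inc} if $s$ has the instruction $\mathrm{inc}(j,s')$, and~\eqref{ax:test} if it has the instruction $\mathrm{test}(j,s',s'')$:
\begin{align}
N^d_s&\sqsubseteq\exists[a_d]\,\sigma_{a_{1-d}:S^{1-d}_s}G^d,\label{ax:next}\\
S^d_s&\sqsubseteq\nm{Keep}^d_{3-j}\sqcap\nm{Inc}^d_j\sqcap N^d_{s'},\label{ax:inc}\\
S^d_s&\sqsubseteq\nm{Keep}^d_{3-j}\sqcap\bigl((\nm{Zero}^d_j\sqcap\nm{Keep}^d_j\sqcap N^d_{s'})\sqcup(\nm{Dec}^d_j\sqcap N^d_{s''})\bigr).\label{ax:test}
\end{align}
Finally we add $\nm{Start}(o)$ and $\nm{Start}\sqsubseteq S^0_{s_0}\sqcap\nm{Zero}^0_1\sqcap\nm{Zero}^0_2$, and $S^d_s\sqsubseteq\bot$ for the rejecting state $s$. The resulting KB belongs to $\DLRof{\Hs}$.

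\begin{theorem}\label{th:undec}
If $\Hs$ contains a conveyor, then it is undecidable whether a KB in $\DLRof{\Hs}$ is satisfiable, and also whether it has a model that is a finite database. This holds for KBs with a single assertion, without objectification, and with no counting other than ``at least one'' and ``at most one''.
\end{theorem}
\begin{proof}
We show that the KB has no model if the machine rejects, and that a finite database satisfies it if the machine accepts.

Consider a model and a tuple $g\in G^d$. By~\eqref{ax:bij}, projection is a bijection between any two consecutive relations among $F^d_{j,0},\ldots,F^d_{j,n}$. Their tuples are therefore partitioned into threads $t_0,\ldots,t_n$, and in each thread $t_0[a]=t_1[a]$ and $t_n[b]=t_1[b]$. Every $\beta_l$ contains $a$ and $b$, so by~\eqref{ax:tour} some tuple of $G^d$ has $a$-value $t_0[a]$ and $b$-value $t_n[b]$. By~\eqref{ax:match}, $t_0[a]=g[a]$ iff $t_n[b]=g[b]$. Hence
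\[
|\{t\in\nm{Out}^d_j\mid t[a_d]=g[a_d]\}|=|\{t\in\nm{In}^{1-d}_j\mid t[a_{1-d}]=g[a_{1-d}]\}|.
\]
Together with \eqref{ax:next}--\eqref{ax:test}, this gives the following by induction on $k$. If the $k$-th configuration of the run is $(s,c_1,c_2)$ and $d=k\bmod2$, then some element of $S^d_s$ is the $a_d$-value of exactly $c_j$ tuples of $\nm{In}^d_j$, for $j=1,2$. So the machine does not reject.

Now let the machine accept after $r$ steps, and let $c_j(k)$ be the value of counter $j$ after $k$ steps. Take $\Delta=\mathbb{N}$. For $k<r$, $d=k\bmod2$ and $v\in\mathbb{N}$, let $w_{k,v}$ be the $\Umc$-tuple with value $k$ on $a_d$, value $k+1$ on $a_{1-d}$, value $0$ on the rest of $X$, and value $v$ outside $X$. With $k$ ranging over the numbers below $r$ of parity $d$, put
\begin{align*}
F^d_{j,i}&=\{w_{k,v}[\alpha_i]\mid1\leq v\leq c_j(k+1)\},\\
G^d_0&=\{w_{k,v}[\beta_0]\mid0\leq v\leq c_1(k+1)+c_2(k+1)\}.
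\end{align*}
Obtain $G^d_{l+1}$ from $G^d_l$ by projecting, or by padding with the value $0$. Then~\eqref{ax:tour} holds. Each $\alpha_i$ contains $a$ or $b$, as well as an attribute outside $X$. So for fixed $d$ the tuple $w_{k,v}[\alpha_i]$ determines $k$ and $v$, which gives~\eqref{ax:bij}. Each attribute outside $X$ is missing from some $\beta_l$, and has value $0$ whenever it reappears. So $G^d$ consists of the tuples $w_{k,0}[\beta_m]$, which gives~\eqref{ax:match}.

For $k<r$ of parity $d$, the tuples with $a_d$-value $k$ in $\nm{In}^d_j$ and in $\nm{Out}^d_j$ are the restrictions of $w_{k,v}$ with $1\leq v\leq c_j(k)$ and with $1\leq v\leq c_j(k+1)$, respectively. Here we use that $a_{1-d}$ is not in their signature. The remaining axioms hold if $o$ is $0$, $\nm{Start}$ is $\{0\}$, and $S^d_s$ and $N^d_s$ are read off the run.\qed
\end{proof}

\section{Reasoning over Diagrams}
\label{sec:diagrams}

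By Lemma~\ref{lem:fo}, decidability follows once the \emph{satisfiable} conveyor-free KBs can be enumerated. Rudolph and Glimm~\cite{RG10} also obtain a decision procedure from two enumerations, for query entailment in the presence of nominals, inverses and counting. We work in an auxiliary logic that has no attributes and is suited to induction.

A \emph{diagram} $D$ is a finite directed acyclic graph without parallel arcs. Its vertices are called \emph{sorts}. A \emph{$D$-structure} $M$ has a countable, possibly empty, set $M_p$ for each sort $p$ and a function $e\colon M_p\to M_r$ for each arc $e\colon p\to r$. It must \emph{commute}: directed paths with the same endpoints define the same function. It also interprets unary predicates, each of which has a sort.

\emph{Formulas} of sort $p$ denote subsets of $M_p$. They are built from predicates and $\top$ by Boolean operators and by two constructors for each arc $e\colon p\to r$. The formula $\langle e\rangle\varphi$, of sort $p$, holds at $x$ if $e(x)$ satisfies $\varphi$. The formula $\langle e^-\rangle^{\geq q}\psi$, of sort $r$, holds at $y$ if at least $q$ elements of $e^{-1}(y)$ satisfy $\psi$; here $q\in\mathbb{N}$. Let $\Ninf=\mathbb{N}\cup\{\infty\}$. A \emph{theory} is a finite set of statements of three kinds:
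\begin{itemize}
\item $\varphi\equiv\psi$: the two formulas denote the same set;
\item $\#\varphi=n$, with $n\in\Ninf$: exactly $n$ elements satisfy $\varphi$;
\item $\key(\varphi)$: any two distinct elements that satisfy $\varphi$ have different images under some arc of the diagram leaving their sort.
\end{itemize}
If no arc leaves that sort, $\key(\varphi)$ says that at most one element satisfies $\varphi$. By naming subformulas, every theory can be made \emph{flat} without affecting satisfiability. This means that its statements have the forms $\#P=n$, $\key(P)$ and $P\equiv\varphi$, where $\varphi$ is $\langle e\rangle Q$, $\langle e^-\rangle^{\geq q}Q$ or a Boolean combination of predicates, and $P,Q$ are predicates.

Call $D$ \emph{enumerable} if the satisfiable theories over $D$ are recursively enumerable. The empty diagram is enumerable. We give two closure properties. Both proofs construct the new enumeration procedure effectively from the given ones.

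\begin{lemma}\label{lem:fibre}
Let $D$ have a sort $0$ that is reachable from every sort. If $D-0$ is enumerable, then so is $D$.
\end{lemma}
\begin{proof}
Let $\Theta$ be flat. No arc leaves $0$, so a statement $\key(P)$ of sort $0$ can be replaced by $\#P=0$ or by $\#P=1$, and we try all the choices. Let $\Theta_{\mathrm{loc}}$ consist of the equivalences and the remaining keys. The \emph{profile} of a structure is the vector of the cardinalities of the predicates in $\Theta$. A structure $M$ is \emph{pointed} if $|M_0|=1$.

By commutativity, every structure is the disjoint union of pointed structures, its \emph{fibres} over the elements of $M_0$. It satisfies $\Theta_{\mathrm{loc}}$ iff all its fibres do. Indeed, formulas are evaluated within a fibre, and two elements of a sort $p\neq0$ in different fibres are separated by every arc leaving $p$.

The set $V$ of profiles of pointed models of $\Theta_{\mathrm{loc}}$ is recursively enumerable. A candidate profile $v$ must give $0$ or $1$ to each predicate of sort $0$. It then fixes the truth value of each formula of sort $0$ in $\Theta$, and of each $\langle e\rangle Q$ where $e$ enters $0$. Check the equivalences of sort $0$, substitute these values in the other equivalences, and add $\#P=v(P)$ for the predicates of the other sorts. Keep the keys, since arcs entering $0$ are constant and separate nothing. The resulting theory over $D-0$ is satisfiable iff $v\in V$.

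We claim that $\Theta$ is satisfiable iff its cardinality statements hold for some finite sum $\sum_i m_iv_i$ with $v_i\in V$ and $m_i\in\{1,\infty\}$, where $\infty\cdot0=0$. Given such a sum, take a disjoint union of pointed models. Conversely, let $M$ be a model. Only finitely many fibres meet a predicate that is finite in $M$. Take each of them once. For each predicate that meets one of the other fibres, take one such fibre with multiplicity $\infty$. Finite predicates keep their cardinality and infinite ones stay infinite, so the sum is the profile of $M$.\qed
\end{proof}

In particular, a one-vertex diagram is enumerable. Adding an isolated sort therefore preserves enumerability, because the statements about it are independent of the others.

The second property superposes two structures. Matching the cardinalities of unary types is the standard device for fusions of logics~\cite{BLSW02}. The additional difficulty is that a key may depend on arcs of both structures. We handle it by marking finitely many exceptional values, in the spirit of the kings of two-variable logic~\cite{GOR97}. A \emph{bigon} is a pair of distinct directed paths that have the same endpoints and no other common vertex.

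\begin{lemma}\label{lem:glue}
Let $D_1$ and $D_2$ have the same sorts as $D$ and partition its arcs, in such a way that every bigon of $D$ lies in $D_1$ or in $D_2$. If $D_1$ and $D_2$ are enumerable, then so is $D$.
\end{lemma}
\begin{proof}
Let $\Theta$ be a flat theory over $D$, with set of predicates $\mathcal{P}$. For an element $x$ of sort $p$, let $\lambda_i(x)$ be the possibly empty tuple of its images under the arcs of $D_i$ that leave $p$. Thus $\key(P)$ says over $D$ that $(\lambda_1,\lambda_2)$ is injective on $P$, and over $D_i$ that $\lambda_i$ is.

A \emph{certificate} specifies, first, two finite sets of fresh predicates, the \emph{$1$-pins} and the \emph{$2$-pins}. A \emph{colour} of sort $p$ is a conjunction that decides every pin and every member of $\mathcal{P}$ of that sort. It is \emph{free} if it negates all these pins. The certificate also specifies a number $n_c\in\Ninf$ for each colour $c$. Finally, for each free $c$ with $n_c>0$ and each $i\in\{1,2\}$, it specifies an arc $e_{c,i}$ of $D_i$ leaving the sort of $c$. Let $\Theta_i$ be the theory over $D_i$ that consists of:
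\begin{enumerate}
\item[(a)] the statements of $\Theta$, other than keys, that mention no arc outside $D_i$;
\item[(b)] $\#c=n_c$ for each colour $c$;
\item[(c)] $Q\equiv\bigwedge_e\langle e\rangle Q_e$ for each $i$-pin $Q$, where $e$ ranges over the arcs of $D_i$ leaving the sort of $Q$, and the $Q_e$ are fresh predicates that do not enter the colours;
\item[(d)] $\key(P\wedge Q)$ for each $\key(P)\in\Theta$ and each $(3-i)$-pin $Q$ of the same sort;
\item[(e)] $\#\langle e_{c,i}^-\rangle^{\geq1}c=\infty$ for each free colour $c$ with $n_c>0$.
\end{enumerate}
It suffices to show that $\Theta$ is satisfiable iff, for some certificate, both $\Theta_1$ and $\Theta_2$ are.

\smallskip\noindent
($\Rightarrow$) Let $M\models\Theta$. Split each $M_p$ into the finitely many classes of elements that agree on $\mathcal{P}$. In each class $E$ choose a maximal subset $E^*$ on which both $\lambda_1$ and $\lambda_2$ are injective. If $E^*$ is finite, introduce for each $x\in E^*$ and each $i$ an $i$-pin $Q$, and put
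\[
Q=\{y\in M_p\mid\lambda_i(y)=\lambda_i(x)\},\qquad Q_e=\{e(x)\}.
\]
In this case every element of $E$ belongs to a pin, by maximality. Let $n_c$ be the number of elements of colour $c$. The reduct of $M$ to $D_i$ satisfies (a)--(c). It satisfies (d) because $\lambda_{3-i}$ is constant on a $(3-i)$-pin.

A nonempty free colour $c$ is the unpinned part of a class $E$ for which $E^*$ is infinite. Each pin contains at most one element of $E^*$, so infinitely many elements of $E^*$ have colour $c$. On them $\lambda_i$ takes infinitely many values, and hence so does some arc of $D_i$. Taking this arc as $e_{c,i}$ gives (e).

\smallskip\noindent
($\Leftarrow$) Let $M^i\models\Theta_i$ for $i=1,2$. For each sort $p$ we construct a colour-preserving bijection $h\colon M^1_p\to M^2_p$ such that
\begin{equation}\label{eq:simple}
x\mapsto(\lambda_1(x),\lambda_2(h(x)))\text{ is injective on the elements with free colours.}
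\end{equation}
On the other colours take any bijections, which exist by (b). List the elements with free colours of $M^1_p$ and $M^2_p$ in one sequence, and repeatedly take the first unmatched one. Say it lies in $M^i$ and has colour $c$. By (e), $\lambda_{3-i}$ takes infinitely many values on the elements of colour $c$ in $M^{3-i}$. Choose a partner of colour $c$ whose value has occurred in none of the finitely many earlier steps. This partner is unmatched, and the new pair of values differs from all earlier pairs. In the limit we obtain~\eqref{eq:simple}.

Identify $M^1$ and $M^2$ along these bijections, taking the arcs of $D_i$ from $M^i$. Two directed paths with the same endpoints split, at their common vertices, into shared arcs and bigons. Each bigon lies in one $D_i$, so the result commutes. A flat statement other than a key mentions at most one arc, so it holds by (a).

Let $\key(P)\in\Theta$, and let $x,y\in P$ agree on $\lambda_1$ and $\lambda_2$. By (c) they belong to the same pins. If they belong to none, then $x=y$ by~\eqref{eq:simple}. If they belong to an $i$-pin $Q$, then $x=y$ by the statement $\key(P\wedge Q)$ of $\Theta_{3-i}$.\qed
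\end{proof}

We next describe a class of diagrams that these two lemmas decompose completely. View the Hasse diagram of a finite poset as a diagram whose arcs point downwards. A simple cycle of the underlying undirected graph is \emph{based} if it has a least vertex, its \emph{base}. The poset is \emph{stratified} if any two based cycles that share an arc have comparable bases.

A \emph{block} of an undirected graph is a maximal $2$-connected subgraph or a bridge. We use the following standard facts~\cite{Die17}. The blocks partition the edges. A simple path between two vertices of a block stays in that block. In a $2$-connected graph, any vertex and any edge lie on a common simple cycle.

\begin{lemma}\label{lem:strat}
The Hasse diagram of a stratified poset is enumerable, and an enumeration procedure can be computed from the poset.
\end{lemma}
\begin{proof}
We use induction on the number of elements. For an element $\rho$, let $G_\rho$ be the undirected Hasse graph induced by $\{p\mid p\geq\rho\}$. A \emph{$\rho$-block} is a block of $G_\rho$ that contains $\rho$.

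For an arc $e\colon p\to r$, let $S(e)$ be the set of all $\rho$ such that $e$ lies in a $\rho$-block. Its greatest element is $r$. For any other $\rho\in S(e)$ the block has at least three vertices, so $e$ lies on a cycle with base $\rho$. As the poset is stratified, $S(e)$ is a chain. Let $\rho_e$ be its least element. The \emph{piece} $B_e$ of $e$ is the $\rho_e$-block that contains $e$.

Every $\rho$-block containing $e$ is contained in $B_e$: it is a subgraph of $G_{\rho_e}$, and it is either $2$-connected or the single edge $e$. So if $e'$ lies in $B_e$, then $B_e\subseteq B_{e'}$. Then $e$ lies in $B_{e'}$, and $B_{e'}\subseteq B_e$ as well. Thus the pieces partition the arcs. A cycle with base $\rho$ lies in a $\rho$-block, and hence in one piece. In particular, every bigon lies in one piece.

Let $B$ be a piece, say a $\rho$-block. Every directed path between two of its vertices lies in $G_\rho$, and hence in $B$. So $\rho$ is reachable within $B$ from every vertex, and $B-\rho$ is the Hasse diagram of an order-convex proper subset of the poset. The based cycles of this subset are based cycles of the whole poset, so the subset is stratified. By induction $B-\rho$ is enumerable, and by Lemma~\ref{lem:fibre} so is $B$.

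Pad each piece with the missing sorts as isolated vertices. Starting from the diagram with no arcs, add the pieces one at a time by Lemma~\ref{lem:glue}. Every step is effective.\qed
\end{proof}

\section{Mapping \DLRp to Diagrams}
\label{sec:mapping}

Order the regions of $\Hs$ by $K\leq L$ iff $L\subseteq K$. Then $K\leq L$ implies $\core(K)\subseteq\core(L)$. Since regions are connected, we have:
\begin{equation}\label{eq:region}
\begin{array}{c}
\text{if a region $L$ meets a component $K$ of $\Hs_Y$,}\\
\text{and $Y\subseteq\core(L)$, then $K\leq L$.}
\end{array}
\end{equation}
Every region $K$ is a component of $\Hs_{\core(K)}$, so~\eqref{eq:region} applies with $Y=\core(K)$. In particular, $K<L$ implies $\core(K)\subsetneq\core(L)$.

\begin{lemma}\label{lem:regions}
If $\Hs$ is conveyor-free, then its poset of regions is stratified.
\end{lemma}
\begin{proof}
Suppose that two cycles with incomparable bases $B_1,B_2$ share an arc $L\to L'$. Let $Y=\core(B_1)\cup\core(B_2)$. As $Y\subseteq\core(L')$, there is a component $J$ of $\Hs_Y$ that contains $L'$. By~\eqref{eq:region}, $B_1,B_2\leq J$. The bases are incomparable, so
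\[
B_1,B_2<J\leq L'<L.
\]
The $i$-th cycle consists of two paths from $L$ to $B_i$, and one of them avoids $J$. Follow it to the first vertex $E_i$ with $E_i\not\geq J$. The preceding vertex $E_i'$ satisfies $E_i'>J$, so $E_i$ is a lower cover of $E_i'$. The regions $E_i$ and $J$ meet, since both contain $E_i'$. We note three facts.
\begin{itemize}
\item $\core(B_i)\subseteq\core(E_i)$, because $B_i$ is the base.
\item $Y\not\subseteq\core(E_i)$, since otherwise $J\leq E_i$ by~\eqref{eq:region}.
\item $\core(E_i)\not\subseteq\core(J)$, since otherwise $E_i<J<E_i'$ by~\eqref{eq:region}.
\end{itemize}
Choose $b\in Y\setminus\core(E_1)$ and $a\in Y\setminus\core(E_2)$. By the first fact, $a\in\core(E_1)$ and $b\in\core(E_2)$. In particular $a\neq b$.

Let $W$ be the union of the regions passed on the way from $L$ to $E_1'$ and from $L$ to $E_2'$, endpoints included. Consecutive regions are nested, so $W$ is a connected subset of $J$. All these regions are strictly above $J$. With the third fact, it follows that no member of $W\cup E_1\cup E_2$ is a subset of $\core(J)$.

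The region $E_1$ meets $W$, all its members contain $a$, and some member lacks $b$. Walk in $E_1$ from a member of $W$ until a member lacking $b$ is first reached. In the same way, walk in $E_2$ from a member of $W$ until a member lacking $a$ is first reached. Joining the two walks through $W$ gives a walk that meets the first condition of Definition~\ref{def:conveyor}. Its inner members lie in the component $K$ of $\Hs_{\{a,b\}}$ that contains $J$. Since $\core(K)\subseteq\core(J)$, the second condition holds as well, and $\Hs$ has a conveyor.\qed
\end{proof}

Let $\KB$ be an extended KB with projection signature $\Hs$, written with cardinality axioms only. Let $D$ be the Hasse diagram of the regions of $\Hs$. For $\alpha\in\Hs$, the graph $\Hs_\alpha$ is a region with core $\alpha$, which we call the \emph{sort $\alpha$}. As in~\cite{AFPS17}, tuples will be represented by elements and projections by functions.

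For $u\in\alpha$ and a formula $\varphi$ of sort $\{u\}$, let $\langle u\rangle\varphi$ be the formula of sort $\alpha$ obtained by applying $\langle e\rangle$ along a path from $\alpha$ to $\{u\}$. For $\alpha\subsetneq\beta$ and $\varphi$ of sort $\beta$, we need a formula $\cnt^q_\alpha\varphi$ of sort $\alpha$ that holds at $x$ iff at least $q$ elements satisfying $\varphi$ are mapped to $x$. We define it along a path from $\beta$ to $\alpha$. For a single arc $e$ it is $\langle e^-\rangle^{\geq q}\varphi$. For a longer path with last arc $e$, let $\psi_s$ express ``at least $s$'' for the path without $e$, and take
\[
\bigvee_{k_1+\cdots+k_q=q}\ \bigwedge_{s=1}^q\langle e^-\rangle^{\geq k_s}\psi_s .
\]
To see that this is correct, let $c(y)$ be the count at $y\in e^{-1}(x)$. Then $\sum_yc(y)\geq q$ iff $\sum_y\min(c(y),q)\geq q$, and the latter sum equals $\sum_{s=1}^q|\{y\mid c(y)\geq s\}|$.

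For each relation $R$ occurring in $\KB$, take a predicate $P_R$ of sort $\tau(R)$. For each concept $C$ occurring in $\KB$ and each $u\in\Umc$, take a predicate $P^u_C$ of sort $\{u\}$. The theory $\Theta$ contains $\key(\top)$ for every region whose core has at least two attributes. It contains the evident equivalences for the Boolean constructors, which for concepts are stated at every singleton sort. For the remaining constructors that occur in $\KB$, it contains
\begin{align*}
P^u_{\exists^{\geq q}[u]R}&\equiv\cnt^q_{\{u\}}P_R,&P_{\sigma_{u:C}R}&\equiv P_R\wedge\langle u\rangle P^u_C,\\
P_{\pi^{\geq q}[\alpha]R}&\equiv\cnt^q_\alpha P_R,&P_{\pi^{\leq q}[\alpha]R}&\equiv\cnt^1_\alpha P_R\wedge\neg\cnt^{q+1}_\alpha P_R.
\end{align*}
The first of these is stated only at the sort of the attribute $u$ named in the concept.

Everything else is a matter of cardinalities. A \emph{concept type} is a set of concepts occurring in $\KB$. A \emph{relation type} is a nonempty set of relations occurring in $\KB$ that have a common signature. The type of an element or tuple is the set of those expressions that contain it. A \emph{census} $\nu$ assigns a number in $\Ninf$ to every type. Read these as the numbers of elements and tuples of each type, and call $\nu$ \emph{admissible} if:
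\begin{enumerate}
\item[(i)] the axioms of $\KB$ hold, and each nominal has exactly one element;
\item[(ii)] each $\lobj\nm{RN}$ occurring in $\KB$ has the same cardinality as $\nm{RN}$, and its complement is infinite;
\item[(iii)] with $\mathcal{G}=\{R\mid\gobj R\text{ occurs in }\KB\}$, infinitely many elements belong to no $\gobj R$ with $R\in\mathcal{G}$; and for each nonempty $\Gamma\subseteq\mathcal{G}$, there are as many tuples $t$ with $\{R\in\mathcal{G}\mid t\in R\}=\Gamma$ as elements $x$ with $\{R\in\mathcal{G}\mid x\in\gobj R\}=\Gamma$.
\end{enumerate}
These conditions compare finite sums of values of $\nu$, so they are decidable. Let $\Theta_\nu$ extend $\Theta$ by statements saying that each type $T$ is realised exactly $\nu(T)$ times. For a concept type this is required at each singleton sort.

\begin{lemma}\label{lem:mapping}
$\KB$ is satisfiable iff $\Theta_\nu$ is satisfiable for some admissible census $\nu$.
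\end{lemma}
\begin{proof}
($\Rightarrow$) Take a countably infinite model and its census $\nu$. This census is admissible. For the two infinity requirements, note that the tuples with one component belong to no relation and yet have identifiers. Let $M_K$ be the set of all $\core(K)$-tuples over $\Delta$, let the arcs be projections, and interpret each predicate by its expression. The equivalences and cardinality statements hold. If $|\core(K)|\geq2$ and $u\in\core(K)$, then $\Hs_{\{u\}}<K$, so $u$ belongs to the core of a lower cover of $K$. Hence the keys hold.

($\Leftarrow$) Let $M\models\Theta_\nu$. All singleton sorts realise each concept type equally often. We may therefore identify them with one set $\Delta$, on which $P^u_C$ does not depend on $u$. By (iii), $\Delta$ is countably infinite.

For $x\in M_K$, let $t_x$ be the $\core(K)$-tuple whose value on $u$ is the image of $x$ in the sort $\{u\}$. By commutativity, $t_{e(x)}$ is a projection of $t_x$ for each arc $e$ leaving $K$. The map $x\mapsto t_x$ is injective on $M_K$, by induction on $|\core(K)|$. Indeed, the only region with core $\{u\}$ is $\Hs_{\{u\}}$. For a larger core, $t_x=t_y$ implies by induction that $e(x)=e(y)$ for all arcs $e$ leaving $K$, and the key gives $x=y$.

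Let $C^M\subseteq\Delta$ be the extension of $P^u_C$, and let $R^M=\{t_x\mid x\in P_R\}$. Interpret concept and relation names by these sets, and $o$ by the element of $\{o\}^M$. By (iii) there is an injection $\imath$ with $\imath(R^M)=(\gobj R)^M$ for all $R\in\mathcal{G}$: take a bijection for each nonempty $\Gamma$, and send the countably many other tuples injectively to elements outside all $(\gobj R)^M$. In the same way, (ii) provides injections with $\ell_{\nm{RN}}(\nm{RN}^M)=(\lobj\nm{RN})^M$. Whatever $\KB$ does not mention is interpreted arbitrarily. Call the resulting interpretation $\Imc$.

Structural induction gives $E^\Imc=E^M$ for every expression $E$ in $\KB$. Names, nominals and objectifications are covered by the construction, and Boolean constructors and selections by their equivalences. For projections and for $\exists^{\geq q}[u]R$, observe that an $\alpha$-tuple with an extension in $R^M$ equals $t_y$ for a unique $y$ of sort $\alpha$. Its extensions in $R^M$ correspond bijectively to the elements of $P_R$ that are mapped to $y$, so $\cnt^q_\alpha P_R$ counts them correctly. Thus $\Imc$ has census $\nu$, and by (i) it is a model of $\KB$.\qed
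\end{proof}

The main results follow.

\begin{theorem}\label{th:dec}
There is an algorithm that decides satisfiability of extended \DLRp knowledge bases whose projection signature is conveyor-free.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:regions} and~\ref{lem:strat}, we can compute from $\KB$ a procedure that enumerates the satisfiable theories over $D$. Search for an admissible $\nu$ such that $\Theta_\nu$ appears in this enumeration. In parallel, search for $\KB$ among the unsatisfiable KBs. By Lemmas~\ref{lem:mapping} and~\ref{lem:fo}, exactly one search succeeds.\qed
\end{proof}

\begin{corollary}\label{cor:dichotomy}
For every projection signature $\Hs$, satisfiability in $\DLRof{\Hs}$ is decidable if and only if $\Hs$ is conveyor-free. This condition can be tested in polynomial time. The same classification holds with nominals and cardinality axioms.
\end{corollary}

Entailment of an axiom is likewise decidable whenever the KB and the axiom together have a conveyor-free signature. By Proposition~\ref{prop:examples}, one special case of Theorem~\ref{th:dec} is that \DLRpm remains decidable without its restriction on numbers, a point left open in~\cite[Sect.~4]{AFPS17}.

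\section{Complexity beyond Multitrees}
\label{sec:lower}

An overlap makes it possible to store a graph among tuples that share some values. Let $\alpha,\beta\subsetneq\gamma$ be members of $\Hs$ such that $\alpha$ and $\beta$ intersect and are incomparable. Take relation names $V$ of signature $\alpha$, $E$ of signature $\beta$, and $\nm{Src},\nm{Tgt}$ of signature $\gamma$, with the axioms
\[
E\equiv\pi[\beta]T,\qquad E\sqsubseteq\pi^{\leq1}[\beta]T,\qquad\pi[\alpha]T\sqsubseteq V\qquad(T\in\{\nm{Src},\nm{Tgt}\}).
\]
They describe a directed multigraph with vertices $V$ and edges $E$, in which the two ends of an edge agree on $\alpha\cap\beta$. Every finite multigraph on $V$ with this property can be represented, by giving each edge its own value on $\beta\setminus\alpha$.

Subrelations of $V$ and $E$ serve as \emph{labels}. The edges whose source lies in $P\sqsubseteq V$ form the relation $\pi[\beta]S$, where $S$ is a fresh name with
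\[
S\sqsubseteq\nm{Src},\qquad\pi[\alpha]S\sqsubseteq P,\qquad\pi[\alpha](\nm{Src}\setminus S)\sqsubseteq V\setminus P.
\]
Symmetrically, one defines the set $S'$ of $\nm{Src}$-tuples over a given set of edges. Then $\pi^{\geq q}[\alpha]S'$ consists of the vertices with at least $q$ outgoing edges in that set. Targets are treated in the same way. So axioms of linear size can bound labelled degrees, and can impose any Boolean condition on the labels of an edge and its ends. Numbers are stored in binary, with one label per bit.

We reduce from the following problem: given tiles with horizontal and vertical compatibility relations, a corner tile, and $n$ in unary, can the $f(n)\times f(n)$ square be tiled with that tile at $(0,0)$? By the standard encoding of Turing machines (see~\cite{BGG97}), it is \NExpTime-hard for $f(n)=2^n$ and \NTwoExpTime-hard for $f(n)=2^{2^n}$. The first reduction adapts the argument of Tobies~\cite{Tob00} for nominals.

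\begin{theorem}\label{th:nexp}
If $\Hs$ is not a multitree, satisfiability in $\DLRof{\Hs}$ is \NExpTime-hard.
\end{theorem}
\begin{proof}
Choose $\alpha,\beta,\gamma$ as above and $a\in\alpha\cap\beta$. Label each vertex with one tile and with a position $(x,y)$ of two $n$-bit numbers. A horizontal edge leads from $(x,y)$ to $(x+1,y)$ and joins compatible tiles. Each vertex with $x<2^n-1$ has exactly one outgoing horizontal edge, and each vertex with $x>0$ has an incoming one. Vertical edges are constrained in the same way. The vertices at $(0,0)$ carry the corner tile and form a relation $O$, and an individual $o$ belongs to $\exists^{=1}[a]O$. By induction on $x+y$, exactly one vertex with $a$-value $o$ has position $(x,y)$. So a model yields a tiling. Conversely, a tiled grid is a model.\qed
\end{proof}

Let $\Hs^*$ consist of the five singletons and of
\[
\at{ZA},\ \at{ZB},\ \at{ZAB},\ \at{ZAC},\ \at{ZABC},\ \at{ZBD},\ \at{ZABD}.
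\]

\begin{theorem}\label{th:n2exp}
The signature $\Hs^*$ is conveyor-free, and satisfiability in $\DLRof{\Hs^*}$ is \NTwoExpTime-hard.
\end{theorem}
\begin{proof}
Both ends of a conveyor would contain $\at{Z}$, so $\at{Z}\notin\{a,b\}$. Moreover, $K$ needs at least two members, which leaves the pairs $\at{AC}$, $\at{BD}$ and $\at{AB}$. The first fails because every non-singleton containing $\at{C}$ contains $\at{A}$, and the second fails symmetrically. For $\at{AB}$ the core is $\at{ZAB}$, so the only inner member is $\at{ZABC}$ or $\at{ZABD}$. One end must then be $\at{ZB}$ or $\at{ZA}$, respectively, and these are subsets of the core. So there is no conveyor.

For hardness, put $L=2^n$ and $m=2L$. A relation of signature $\at{ZAB}$ holds the \emph{cells}. Its projections onto $\at{ZA}$ and $\at{ZB}$ are the \emph{rows} and the \emph{columns}. We only consider tuples whose $\at{Z}$-value is a fixed individual $o$. A row and a column share at most one cell. Using $\at{ZAC}$ and $\at{ZABC}$ we can store a graph on the cells of each row, and using $\at{ZBD}$ and $\at{ZABD}$ a graph on the cells of each column.

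For each $h\in\{1,2\}$, a cell has an \emph{$h$-level} in $\{0,\ldots,m\}$. We impose the following constraints on each row, separately for $h=1,2$, and omit $h$.
\begin{enumerate}
\item Exactly one cell has level $0$. \emph{Tree edges} raise the level by one. Each cell of positive level has exactly one incoming tree edge. The cell of level $0$ has exactly one outgoing tree edge, and cells of levels $1,\ldots,m-1$ have exactly two. So the row has $2^{k-1}$ cells of each level $k\geq1$, and $2^m$ cells in total.
\item The cell of level $0$ is a \emph{leader}. A leader of level below $m$ has exactly one tree edge to a leader, and other cells have none. So each level has one leader. Every cell has an edge to a leader of its own level, and agrees with it on a label $\nm{bit}$. Thus the row stores a word $w_m\cdots w_1$, where $w_k$ is the value of $\nm{bit}$ at level $k$.
\item At level $k<m$, a label $\nm{next}$ has the value $w_{k+1}$. At level $k\geq1$, labels $\nm{ones}$ and $\nm{zeros}$ say that $w_1,\ldots,w_{k-1}$ are all $1$ and all $0$, respectively. These are conditions on the cells of level $1$ and on the ends of tree edges.
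\end{enumerate}
The word for $h=2$ must be the word for $h=1$ with its halves exchanged. To this end, each cell of $1$-level $k\geq1$ has an edge to a cell of $2$-level $k\pm L\in\{1,\ldots,m\}$, and the bit of the source for $h=1$ equals the bit of the target for $h=2$.

Columns obey the same constraints. They use the same levels, but their own copies of all other labels. At a cell of level $k$, we require that the row and column copies of $\nm{bit}$ differ if $k\geq1$, and that the two copies of $\nm{next}$ agree if $k<m$. Finally, by counting at $o$, we mark exactly one row and exactly one column. Every column must meet the marked row, and every row the marked column. Hence there are exactly $2^m$ rows and $2^m$ columns, and each row meets each column.

Fix $h$. We prove two claims by downward induction on $k=m,\ldots,0$:
\begin{itemize}
\item each word of length $m-k$ is the prefix of the words of exactly $2^k$ rows and exactly $2^k$ columns;
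\item a row and a column have the same prefix of length $m-k$ iff their cell has level at most $k$.
\end{itemize}
Both hold for $k=m$. Assume them for some $k\geq1$, and consider only the rows and columns with a given prefix of length $m-k$. Through its cells of level $k$, such a row meets $2^{k-1}$ of these columns, all with the opposite bit at position $k$. Through a cell of level $k-1$, it meets one with the same bit. So both bits occur among the columns, and by symmetry among the rows. Each bit therefore occurs in at least, and hence exactly, $2^{k-1}$ of the columns, and likewise of the rows. The cells of level $k$ in a row then exhaust the columns with the opposite bit. This proves both claims for $k-1$.

Consequently, each word is stored by exactly one row and exactly one column. The level of a cell is the highest position at which their words differ, and $0$ if there is none. Let a row or column represent the position $(x,y)$ if its words are $xy$ for $h=1$ and $yx$ for $h=2$, where $x$ and $y$ have $L$ bits each.

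Label each cell with a row tile and a column tile. The former is made constant along rows, and the latter along columns, by declaring projections of these labels disjoint. The two tiles are equal at level $0$. Consider a cell with $1$-level in $\{1,\ldots,L\}$ at which the row has bit $0$ and label $\nm{ones}$, and the column has label $\nm{zeros}$. These are exactly the cells whose row represents some $(x,y)$ and whose column represents $(x,y+1)$. There we require vertical compatibility. The same condition for $h=2$ gives horizontal compatibility. The row with bit $0$ and label $\nm{zeros}$ at level $m$ carries the corner tile.

Levels have $n+2$ bits, so the KB has polynomial size, and a model yields a tiling of the square of side $2^L$. Conversely, given a tiling, take one row and one column for each position and all their cells, with levels determined by the highest differing position. Each row and column then has $2^{k-1}$ cells of each level $k\geq1$. So trees and leaders can be chosen, and the other labels and edges can be given their intended meaning.\qed
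\end{proof}

By the nondeterministic time hierarchy theorem, satisfiability in $\DLRof{\Hs^*}$ is not in \NExpTime. It therefore has no polynomial-time reduction to satisfiability in \ALCQI, or even in two-variable logic with counting~\cite{PH05}.

\section{Conclusions}

We have classified the projection signatures of \DLRp by decidability. A conveyor lets a KB pass an unbounded counter from one element to the next, and this is the only obstruction. Without one, satisfiability is decidable for all axioms of the logic, even with nominals and cardinality axioms added. The multitree condition of~\cite{AFPS17} is thus not needed for decidability. It is needed for an \ExpTime bound on all KBs over a signature, unless \ExpTime equals \NExpTime.

Three questions about conveyor-free signatures are not answered here. The first is the exact complexity of satisfiability, for which we have only lower bounds. The second is satisfiability over finite databases, since Lemmas~\ref{lem:fibre} and~\ref{lem:glue} rely on infinite structures. The third is the decidability of conjunctive query answering.

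\end{document}
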